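# Gradient Methods with Computable Potentials

Claude

*Autonomous unpublished manuscript*

### Nesterov's Rate Needs Polynomially Many Points

**Abstract.** The standard potential functions for accelerated gradient descent contain the unknown minimizer, so an algorithm cannot use them as feedback. Chu, Gao, Ye and Udell asked whether computable potentials can be designed systematically. This paper determines how many oracle calls such a potential needs, over all deterministic first-order methods for smooth strongly convex functions with condition number $\kappa$. Suppose one iteration and its potential together use $q$ calls. Nesterov's complexity $O(\sqrt\kappa)$ can be certified if and only if $q\ge\kappa^{\Omega(1)}$. A nested proximal method certifies $\kappa^{1/2+\varepsilon}$ with $q=O_\varepsilon(\log\kappa)$. Between a large constant and a small multiple of $\log\kappa$, the best certified complexity is $\kappa(\log\kappa/q)^{-\Theta(q)}$.

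## 1 Introduction

Consider an iterative method for $f^\star:=\min_{x\in\mathbb R^n}f(x)$, where $f$ is $L$-smooth and $\mu$-strongly convex and $\kappa:=L/\mu$. Linear convergence is usually proved with a potential function that contracts at every state of the method. For gradient descent and accelerated gradient descent (AGD) [1], the standard choices are
$$f(x)-f^\star\qquad\text{and}\qquad f(x)-f^\star+\tfrac\mu2\|z-x^\star\|^2,$$
with contraction ratios $1-1/\kappa$ and $1-1/\sqrt\kappa$. An algorithm that knows $f^\star$ can evaluate the first, but not the second.

This difference matters for online scaled gradient methods (OSGM) [2, 3], which tune an iteration by observing how much its potential decreases. Chu, Gao, Ye and Udell [3, Section 5.3] identify the lack of a computable potential as the main obstacle to combining OSGM with AGD. For quadratics they find one, namely $f(z)-f^\star+\frac1{2\mu}\|\nabla f(x)\|^2$. Their Question 4 asks for a systematic construction, and they suggest a search by performance estimation [4, 5].

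We study this question with no restriction on the form of the method or of the potential. Allow one iteration and one evaluation of the potential to make at most $q$ oracle calls in total. Let $N_q(\kappa)$ be the smallest number of calls after which such a potential guarantees that the optimality gap has halved (Definition 2.1).

**Theorem 1.1.** *There are absolute constants $c,C>0$ such that the following hold for all $\kappa\ge C$.*

*(a) If $q\ge C\log\kappa$, then*
$$c\,\sqrt{\kappa\Big(1+\frac{\log\kappa}{\log q}\Big)}\ \le\ N_q(\kappa)\ \le\ C\,\kappa^{\frac12+\frac{C}{\log(q/\log\kappa)}}.$$
*The lower bound holds for every $q\ge2$.*

*(b) If $C\le q\le c\log\kappa$, then*
$$\kappa\Big(\frac{\log\kappa}{q}\Big)^{-Cq}\ \le\ N_q(\kappa)\ \le\ \kappa\Big(\frac{\log\kappa}{q}\Big)^{-cq}.$$
*The lower bound holds for every $1\le q\le c\log\kappa$.*

### 1.1 Contributions

**The cost of Nesterov's rate.** By part (a), $N_q=O(\sqrt\kappa)$ if and only if $q\ge\kappa^{\Omega(1)}$. No potential that inspects polylogarithmically many points certifies the optimal complexity, for AGD or for any other deterministic method.

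**An accelerated method with a computable potential.** For every $\varepsilon>0$, we certify $\kappa^{1/2+\varepsilon}$ with $O_\varepsilon(\log\kappa)$ points, and $O_\varepsilon(\sqrt\kappa)$ with $O_\varepsilon(\kappa^\varepsilon)$ points.

**The trade-off for small potentials.** Part (b) determines the logarithm of the speedup over gradient descent up to a constant factor. Together, the two parts show that the exponent of $\kappa$ is $1$ for $q=o(\log\kappa)$ and $1/2$ for $q=\omega(\log\kappa)$. In particular, a performance estimation problem of fixed size cannot produce an accelerated potential free of $x^\star$.

### 1.2 Notations

The norm is Euclidean, and $c,C$ denote positive absolute constants that may change from line to line. The class of $L$-smooth, $\mu$-strongly convex functions is $\mathcal F_{\mu,L}$. An oracle call at $x$ returns $(f(x),\nabla f(x))$. We write $\mathcal C_\sigma$ for the functions $h+\frac\sigma2\|\cdot\|^2$ with $h$ convex and $L$-smooth, so that $\mathcal F_{\mu,L}\subseteq\mathcal C_\mu$.

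**Structure of the paper.** Section 2 reduces the design of potentials to a game. Sections 3 and 4 give the upper and lower bounds of Theorem 1.1(a), and Section 5 gives part (b). Section 6 lists open problems. The proofs are in the appendix.

## 2 Computable potentials and a memory game

### 2.1 Certified methods

**Definition 2.1.** A *certified method of cost $q$* consists of a set of states, an initial state $s(x)$ for each $x\in\mathbb R^n$, constants $M>0$ and $\rho\in(0,1)$, and a deterministic procedure. Given a state $s$ and the value $f^\star$, the procedure makes at most $q$ adaptive oracle calls. It returns a potential value $\varphi(s)$, a next state $s^+$ and a point $x(s)$. For all $f\in\mathcal F_{\mu,L}$, all states $s$ and all $x$, we require
$$f(x(s))-f^\star\le\varphi(s),\qquad\varphi(s^+)\le\rho\,\varphi(s),\qquad\varphi(s(x))\le M[f(x)-f^\star].\tag{1}$$
The *certified complexity* is $q(K+1)$, where $K\ge0$ is the least integer with $M\rho^K\le\frac12$. We let $N_q(\kappa)$ be the least $N$ such that, in every dimension, some certified method of cost at most $q$ has certified complexity at most $N$.

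A state may contain counters, matrix stepsizes and any number of vectors. The potential need not be quadratic or continuous. The standard AGD potential satisfies (1) with $M=2$ and $K=O(\sqrt\kappa)$, but it is not computable.

*Remark 1.* Estimate sequences [1], geometric descent [6] and the potential of Karimi and Vavasis [7] maintain at run time a scalar error bound that decays at the accelerated rate. That scalar is correct because a genuine run produced it, and it violates (1) at other states. Our lower bounds do not apply to such certificates. Validity at every state is the requirement used in automated Lyapunov analysis [4, 5] and in the minimax feedback of [3, Section 5.3].

### 2.2 The memory game

Condition (1) compares two consecutive evaluations, so it involves at most $2q$ oracle answers at a time. The following game isolates this feature. It is modeled on the games that characterize width in proof complexity [8, 9].

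An *answer* is a triple consisting of a point, a value and a gradient. In each round of the *$m$-game* for a function class:

1. The player keeps at most $m$ of the current answers, discards the others, and queries a point.
2. The adversary returns an answer at that point. The kept answers and the new one become the *current* answers, and some function in the class must interpolate them.

The player remembers the discarded answers, but they no longer bind the adversary.

**Lemma 2.1 (From strategies to potentials).** *Suppose that for every $x^1$, a deterministic strategy in the $m$-game for $\mathcal F_{\mu,L}$ queries $x^1$ first and never discards it. Suppose it stops within $T$ rounds at a current answer $\hat x$ such that $f(\hat x)-f^\star\le\frac12[f(x^1)-f^\star]$ for every $f\in\mathcal F_{\mu,L}$ interpolating the current answers. Then $N_{2m+2}(\kappa)\le4T+6(m+1)$.*

For the lower bounds we play on convex $1$-smooth functions. To an answer $(x,f,g)$ we attach its *plane* and its *foot*,
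$$\ell(y):=f+\langle g,y-x\rangle+\tfrac12\|g\|^2,\qquad z:=x-g.$$
We call $\ell(z)=f-\frac12\|g\|^2$ its *level* and $\ell(0)$ its *intercept*.

By [10], finitely many answers are interpolable by a convex $1$-smooth function if and only if $f_i\ge f_j+\langle g_j,x_i-x_j\rangle+\frac12\|g_i-g_j\|^2$ for all $i,j$. This condition says that $\ell_j(z_i)\le\ell_i(z_i)$. If it holds and $v$ is at most every level, then one interpolant is
$$h_v(x):=\min_y\Big\{\max\{v,\max_i\ell_i(y)\}+\tfrac12\|x-y\|^2\Big\}=\max_\ell\big\{\ell(x)-\tfrac12\|\nabla\ell\|^2\big\},\tag{2}$$
because at $x_i$ the minimum is attained at $z_i$. Here $\ell$ ranges over convex combinations of the planes and the constant $v$.

An *$(m,T,\Delta,\delta)$-adversary* plays $T$ rounds of this $m$-game so that:

- all intercepts are at most $0$;
- all levels are at least $-\Delta$;
- every convex combination of the current gradients has norm at least $\delta$.

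**Lemma 2.2 (From adversaries to lower bounds).** *If a $(2q,T,\Delta,\delta)$-adversary exists in some dimension and $(\kappa-1)\delta^2\ge8\Delta>0$, then $N_q(\kappa)\ge T$.*

As in the classical resisting oracle [11], our adversaries *open a direction* by choosing a unit vector orthogonal to all queries so far and to all directions opened earlier. The dimension is taken large enough for this to be possible.

## 3 An accelerated method with a computable potential

An approximate proximal point may take many queries to find, but one answer verifies it. The queries that led to it can therefore be discarded.

Algorithm 1 applies this observation recursively. It combines accumulative regularization [12, 13] with the accelerated proximal iteration of Monteiro and Svaiter [14]. For a function $\phi$ and a parameter $\lambda$, that iteration starts from $v_0=x_0$ and $A_0=0$, and sets
$$\lambda a_k^2=A_{k-1}+a_k=A_k,\qquad y_k=\tfrac{A_{k-1}x_{k-1}+a_kv_{k-1}}{A_k},\qquad v_k=v_{k-1}-a_k\nabla\phi(x_k).\tag{3}$$
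Here $a_k>0$, and $x_k$ is any point with $\|\nabla\phi(x_k)+\lambda(x_k-y_k)\|\le\lambda\|x_k-y_k\|$.

> **Algorithm 1: Solve$(\phi,\sigma,y)$** for $\phi\in\mathcal C_\sigma$, with an integer parameter $S\ge1$.
>
> 1. If $\sigma\ge4L$, query $y$, then query and return $y-\nabla\phi(y)/\sigma$.
> 2. Set $\phi_0=\phi$, $w_0=y$ and $\sigma_s=4^s\sigma$.
> 3. For $s=1,\dots,S$:
>    - Run $256\cdot2^{S-s}$ steps of (3) on $\phi_{s-1}$ from $w_{s-1}$, with $\lambda=\sigma_S-\sigma_{s-1}$ and $x_k=\text{Solve}(\phi_{s-1}+\frac\lambda2\|\cdot-y_k\|^2,\sigma_S,y_k)$.
>    - Let $w_s$ be the last $x_k$, and set $\phi_s=\phi_{s-1}+\frac{\sigma_s-\sigma_{s-1}}2\|\cdot-w_s\|^2$.
> 4. Return $\text{Solve}(\phi_S,\sigma_S,w_S)$.
>
> When a call returns, discard every answer it obtained except the returned one.

**Lemma 3.1.** *Against any adversary, Solve returns an answer $x$ with $\|\nabla\phi(x)\|\le\frac\sigma4\|x-y\|$.*

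The running times of the recursion levels multiply, whereas their numbers of kept answers only add.

**Theorem 3.1.** *For every integer $d\ge1$, there is a certified method of cost $O(d\,\kappa^{1/(2d)})$ and certified complexity $O(512^d\sqrt\kappa)$. The upper bound in Theorem 1.1(a) follows.*

## 4 Nesterov's rate needs polynomially many points

In the classical lower bound, each query reveals a new orthogonal gradient, and the player reaches squared norm $1/T$ by averaging all $T$ of them. A player who keeps only $m$ answers must form this average in about $\log T/\log m$ stages, much as in multiway merge sorting [15]. Our adversary adds a new orthogonal component whenever an average is formed, and these components accumulate over the stages.

Each answer $b$ carries numbers $u_r(b)\in[0,1]$ for $r=1,\dots,T+1$. They record the fraction of $b$ that originates in round $r$ or later. For a probability vector $\nu$ on answers, let $V_r(\nu)$ be the variance of $u_r(b)$ under $\nu$. It is concave in $\nu$.

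> **Algorithm 2: Merging adversary**, with a parameter $\epsilon\in(0,\frac12]$ and initial weights $c_r=1$.
>
> In round $t$, on query $x$:
>
> 1. Open directions $e_t,e_t'$. The *candidates* are the kept answers and a *floor* $\bot_t$. The floor has plane $-2t+\langle e_t,\cdot\rangle$ and $u_r(\bot_t)=\mathbf 1\{r\le t\}$.
> 2. Find a saddle point $(\lambda^t,\theta)$ of
> $$\sum_b\lambda_b\ell_b(x)-\tfrac12\Big\|\sum_b\lambda_bg_b\Big\|^2+\sum_r(c_r-\theta_r)V_r(\lambda).$$
> The maximum is over probability vectors $\lambda$ on the candidates. The minimum is over $0\le\theta_r\le c_r$ with $\sum_r\theta_r\le\epsilon$.
> 3. Let $\eta_t=(\sum_r\theta_rV_r(\lambda^t))^{1/2}$. Return the answer at $x$ with plane
> $$\ell_t=\sum_b\lambda^t_b\ell_b+\sum_rc_rV_r(\lambda^t)+\eta_t\langle e_t',\cdot\rangle.$$
> 4. Set $u_r(t)=\sum_b\lambda_b^tu_r(b)$ and $c_r\leftarrow c_r-\theta_r$.

The variance term raises the function where different answers tie. Giving up a small part of this raise leaves room for the new component $\eta_te_t'$.

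**Lemma 4.1 (Validity).** *The current answers of Algorithm 2 are always interpolable. Their intercepts are at most $0$, and their levels are at least $-2T-1$.*

**Lemma 4.2 (Accumulation).** *Let $B=100(m+1)$, $D=\lfloor\log T/(2\log B)\rfloor$ and $\epsilon=1/(2\max\{D,1\})$. In the $m$-game, every convex combination of the current gradients has squared norm at least $c(1+D)/T$.*

**Theorem 4.1.** *For $q\ge2$ and $\kappa\ge C$, we have $N_q(\kappa)\ge c\sqrt{\kappa(1+\log\kappa/\log q)}$.*

## 5 Potentials with few points

Below $\log\kappa$ points, a different adversary is much stronger. It arranges the function into regions of geometrically increasing depth and guards each region by a separate game.

While the kept answers are spread over distant regions, each guard faces at most $m-1$ of them, which permits an induction on $m$. Once they gather at one depth, the adversary starts a new phase. Either enough time has passed to pay for the descent, or the guards have made all kept gradients larger.

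**Theorem 5.1.** *For all $\gamma\in(0,1]$ and integers $m\ge0$, $T\ge1$, there is an $(m,T,T,\delta)$-adversary with $\delta^2=(\gamma/2)^{51m}T^{-\gamma}$. Consequently, for $\kappa\ge2$,*
$$N_q(\kappa)\ge(\gamma/2)^{107q}\,\kappa^{1-\gamma}.$$

Taking $\gamma=q/\log\kappa$ gives the lower bound in Theorem 1.1(b). The matching strategy first tries a long step, using a cheap proximal problem with an extrapolated center. If the step fails, a more expensive proximal problem is guaranteed to reduce the gradient.

**Theorem 5.2.** *For $C\le q\le c\log\kappa$, we have $N_q(\kappa)\le\kappa(\log\kappa/q)^{-cq}$.*

## 6 Future directions and open problems

Theorem 1.1 identifies when $N_q=O(\sqrt\kappa)$, but it leaves a gap in the size of the overhead. For $\log^2\kappa\le q\le\sqrt\kappa$ and $d=\log\kappa/\log q$, the ratio $N_q/\sqrt\kappa$ lies between $c\sqrt d$ and $C^d$.

**Question 1.** Is this ratio exponential in $d$?

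The potentials produced by Lemma 2.1 check the stored answers and then count down. They can safeguard an arbitrary proposed state, as the monotone action of OSGM does. We do not claim that they give convex feedback.

**Question 2.** Can Theorem 3.1 be attained by a potential whose feedback is convex in a matrix stepsize?

## 7 Conclusions

For deterministic methods in high dimension, a potential that avoids the minimizer needs logarithmically many points to improve the exponent of gradient descent. It needs polynomially many to match Nesterov's complexity. One recursive method attains both thresholds.

# Appendix

## A Proof of results in Section 2

### A.1 Proof of Lemma 2.1

Let $K=\lceil T/(m+1)\rceil$. A state is a point $x^1$ together with a legal, unfinished history of $k(m+1)$ rounds of the strategy from $x^1$. Thus $0\le k\le K-1$. The initial state has the empty history, and the output is always $x^1$. Write $G=f(x^1)-f^\star$.

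The procedure queries $x^1$ and the other points of the current answers, at most $m+1$ points in all. It then distinguishes two cases.

- If some stored current answer disagrees with $f$, it sets $\varphi=4G$ and moves to $s(x^1)$.
- Otherwise it sets $\varphi=2^{1-k/K}G$ and plays up to $m+1$ more rounds with the true oracle. These rounds are legal, because all current answers come from $f$. If the strategy stops, the next state is $s(\hat x)$. If not, it is the extended history.

When the strategy stops, $\varphi(s(\hat x))\le G\le2^{-1/K}\varphi$. Hence (1) holds with $M=2$ and $\rho=2^{-1/K}$. The certified complexity is $(2m+2)(2K+1)\le4T+6(m+1)$. ∎

### A.2 Proof of Lemma 2.2

Rescale so that $\mu=1/(\kappa-1)$ and $L=1+\mu$. For any set of current answers and any $v\le-\Delta$, let $f_v=h_v+\frac\mu2\|\cdot\|^2\in\mathcal F_{\mu,L}$. Then $f_v(0)\le0$. The value $\min f_v$ is continuous in $v$ and is at least $-\Delta$ at $v=-\Delta$.

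Let $\bar g$ be the convex combination of current gradients with the least norm. Then $\ell_i(-\bar g/\mu)\le-\|\bar g\|^2/\mu$ for all $i$. For very negative $v$, this gives
$$\min f_v\le-\tfrac{\|\bar g\|^2}{2\mu}\le-4\Delta.$$
So some $v$ has $\min f_v=-4\Delta$.

Suppose a method of cost $q'\le q$ has $q'(K+1)<T$. Run its procedure $K+1$ times from $s(0)$ with $f^\star=-4\Delta$. Answer each call by adding $\frac\mu2\|\cdot\|^2$ to the adversary's answer, and keep the answers from the previous and present executions. Finally, query the last output. This takes at most $T$ rounds.

Any two consecutive executions are consistent with a single $f_v$ of minimum $-4\Delta$. By (1), the first potential value is at most $4M\Delta$, and each value is at most $\rho$ times the preceding one. The last output has gap at least $3\Delta$. Hence $M\rho^K\ge3/4$, a contradiction. ∎

## B Proof of results in Section 3

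### B.1 Proof of Lemma 3.1

Write $\phi=h+\frac\sigma2\|\cdot\|^2$. In line 1, $\nabla\phi(x)=\nabla h(x)-\nabla h(y)$, which has norm at most $L\|x-y\|\le\frac\sigma4\|x-y\|$.

For a recursive call, assume the claim for its subcalls. Their returned answers are all current at the end of the call, so we may fix one function that interpolates them. Since $\lambda\ge\frac34\sigma_S$, each $x_k$ is admissible in (3). With $g=\nabla\phi_{s-1}(x_k)$, admissibility means $\langle g,y_k-x_k\rangle\ge\|g\|^2/(2\lambda)$.

Let $p_s$ minimize $\phi_s$, and put $E_k=\phi_{s-1}(x_k)-\phi_{s-1}(p_{s-1})$. Convexity gives
$$\begin{aligned}A_kE_k-A_{k-1}E_{k-1}&\le A_k\langle g,x_k-y_k\rangle+a_k\langle g,v_{k-1}-p_{s-1}\rangle\\&\le\tfrac12\|v_{k-1}-p_{s-1}\|^2-\tfrac12\|v_k-p_{s-1}\|^2.\end{aligned}$$
As $A_k\ge k^2/(4\lambda)$, we obtain $E_k\le2\sigma_S\|w_{s-1}-p_{s-1}\|^2/k^2$. Strong convexity and the number of steps then give
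$$\|w_s-p_s\|\le\|w_s-p_{s-1}\|\le\tfrac1{64}\|w_{s-1}-p_{s-1}\|.$$
The first inequality holds because $\phi_s-\phi_{s-1}$ is a quadratic centered at $w_s$.

Let $R=\|y-p_0\|$. The output $x$ satisfies $\|x-p_S\|\le\frac14\|x-w_S\|$, so $\|x-w_S\|\le\frac43\,64^{-S}R$. Also $\|w_{s+1}-w_s\|\le\frac{65}{64}\,64^{-s}R$. Thus $\|x-w_s\|\le2\cdot64^{-s}R$ for every $s$, and
$$\|\nabla\phi(x)\|\le\tfrac{\sigma_S}4\|x-w_S\|+\sum_{s=1}^S\tfrac{3\sigma_s}4\|x-w_s\|\le\tfrac2{15}\sigma R.$$
Strong convexity now gives $\|x-y\|\ge\frac{13}{15}R$, and the claim follows. ∎

### B.2 Proof of Theorem 3.1

Let $b=2^S$ be the least power of two with $b^{2d}\ge4\kappa$, so that $b\le2(4\kappa)^{1/(2d)}$. Query $x^1$ and call Solve$(f,\mu,x^1)$. The recursion has depth at most $d$, and each call makes at most $256b$ subcalls. The strategy therefore keeps at most $256bd+2$ answers and uses at most $2(256b)^d+1$ rounds.

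By Lemma 3.1 and strong convexity, the output satisfies $\|\nabla f(x)\|\le\frac\mu3\|x^1-x^\star\|$. Hence $f(x)-f^\star\le\frac19[f(x^1)-f^\star]$, and Lemma 2.1 applies.

For Theorem 1.1(a), put $X=q/\log\kappa\ge C$ and $d=\lceil\log\kappa/\log X\rceil$. The cost is $O(\sqrt X\log\kappa)\le q$, and $512^d\le512\,\kappa^{\log512/\log X}$. ∎

## C Proof of results in Section 4

### C.1 Proof of Lemma 4.1

Define $\Lambda_c(z,\nu)=\sum_b\nu_b\ell_b(z)+\sum_rc_rV_r(\nu)$. We claim that at the start of round $t$,
$$\Lambda_c(z_a,\nu)\le\ell_a(z_a)\quad\text{and}\quad\Lambda_c(0,\nu)\le0\tag{4}$$
for every current answer $a$ and every probability vector $\nu$ on the current answers and $\bot_t$. This is clear for $t=1$.

Let $c'=c-\theta$, and let $\nu$ be supported on the candidates and the new answer $t$. Form $\tilde\nu$ by redistributing the mass $\nu_t$ according to $\lambda^t$. The law of total variance gives
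$$V_r(\tilde\nu)=V_r(\nu)+\nu_tV_r(\lambda^t).$$

**Old feet.** If $z$ is the origin or the foot of a kept answer, then $\langle e_t',z\rangle=0$. Hence
$$\Lambda_{c'}(z,\nu)\le\Lambda_c(z,\nu)=\Lambda_c(z,\tilde\nu),$$
and (4) bounds the right-hand side.

**The new foot.** Here $\langle e_t',z_t\rangle=-\eta_t$, so $\ell_t(z_t)=\Lambda_{c'}(z_t,\lambda^t)$. The function $\Lambda_{c'}(z_t,\cdot)$ is concave on the candidates. At $\lambda^t$ it has the same gradient as the objective of step 2, so $\lambda^t$ maximizes it. Hence
$$\Lambda_{c'}(z_t,\nu)=\Lambda_{c'}(z_t,\tilde\nu)\le\ell_t(z_t).$$

**The next floor.** At all these points, the plane of $\bot_t$ is at least $-2t-1$, and the plane of $\bot_{t+1}$ equals $-2t-2$. Moving mass $\nu_\bot$ from $\bot_t$ to $\bot_{t+1}$ changes only the variance $V_{t+1}$, and by at most $\nu_\bot$. So (4) holds in round $t+1$.

Taking point masses in these inequalities gives interpolability and the bounds on intercepts and levels. ∎

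### C.2 Proof of Lemma 4.2

**Step 1: a random walk.** Fix a round and a convex combination $\bar g$ of the current gradients. Start a walk at a current answer drawn with the coefficients of $\bar g$. From answer $t$, move to a candidate drawn from $\lambda^t$. Stop on reaching a floor $\bot_S$.

Let $\pi_t$ be the probability of visiting answer $t$, and let $w$ be the law of $S$. Then $u_r(b)=\mathbb P(S\ge r\mid\text{the walk is at }b)$, and
$$\|\bar g\|^2=\sum_sw(s)^2+\sum_t\pi_t^2\eta_t^2.\tag{5}$$
The first sum is at least $1/T$. We may therefore assume that $D\ge1$ and $\sum_sw(s)^2\le10^{-5}D/T$.

Call $r$ *good* if $r\in\{1,T+1\}$ or if $c_r\ge\frac12$ at present. At most $2\epsilon T$ indices are not good. Put $\sigma_t^2=\max_{r\text{ good}}V_r(\lambda^t)$. The variances $V_1$ and $V_{T+1}$ vanish, and placing all of $\epsilon$ on any other good index was feasible in step 2. Hence $\eta_t^2\ge\epsilon\sigma_t^2$. By (5) and Cauchy–Schwarz, it suffices to prove
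$$\sum_t\pi_t\sigma_t\ge cD.\tag{6}$$

**Step 2: windows.** Consecutive good indices $r<r'$ cut $\{1,\dots,T\}$ into *cells* $[r,r')$. Cells with more than one element have total length at most $4\epsilon T$, so their total $w$-mass is at most $\sqrt{2\cdot10^{-5}}$. Singletons of mass above $T^{-1/2}$ have total mass at most $10^{-5}D/\sqrt T\le10^{-5}$. Thus the cells of mass above $T^{-1/2}$ have total mass at most $0.01$.

For $0\le j\le D$, group the cells into *windows of depth $j$* by the value of $\lfloor B^jW\rfloor$, where $W$ is the mass of the preceding cells. These partitions are nested. At most $B^j$ windows of depth $j$ have positive mass.

The mass of a window exceeds that of its last cell by at most $B^{-j}$. Call the window *big* if its mass exceeds $2B^{-j}$. Its last cell then carries at least half of its mass, and more than $B^{-j}\ge T^{-1/2}$. So the big windows of each depth have total mass at most $0.02$.

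**Step 3: using the memory bound.** Let $J$ be a window of positive mass and depth $j<D$. Let $a$ be the first answer on the walk whose round is at most $\max J$. Put $\omega_J=\mathbb P(S\in J\mid a)$, with $\omega_J=0$ if there is no such answer. Then $\mathbb E\,\omega_J=w(J)$.

The answer $a$ takes at most $m+1$ values. Indeed, it was current in round $\max J$, or in the fixed round if that is earlier.

Call $J$ *spread* if $\omega_J>0$ and $\mathbb P(S\in I\mid a)\le\omega_J/10$ for every window $I\subseteq J$ of depth $j+1$. Then
$$\mathbb E[\omega_J;\,J\text{ not spread}]\le10\sum_{a'}\max_I\mathbb P(a=a',S\in I)\le20(m+1)B^{-j-1}+10\sum_{I\subseteq J\text{ big}}w(I).$$
Summed over the windows of depth $j$, this is at most $0.4$. Summing over all depths gives
$$\mathbb E\sum_{J\text{ spread}}\omega_J\ge D/2.\tag{7}$$

**Step 4: episodes.** Let $J$ be spread, and write $\omega=\omega_J$. Merge consecutive subwindows greedily into at most $20$ *pieces*, each of probability at most $\omega/10$ given $a$. Let $Y$ be the vector of probabilities of the pieces, conditional on the present position of the walk. It is a nonnegative martingale, with initial value $Y_0$ at $a$.

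The *episode* of $J$ runs from $a$ until $\|Y-Y_0\|>\omega/40$. It has ended once the walk stops or passes below $J$, because $Y$ is then a coordinate vector or zero. While the episode runs, every coordinate of $Y$ is at most $\omega/8$.

The function $H(Y)=\sqrt{\omega^2+\|Y-Y_0\|^2}$ is $1$-Lipschitz and $(1/\omega)$-smooth. It increases by at least $\omega/4000$ over the episode.

Consider a step from answer $t$ during the episode. Each coordinate of $Y$ is a difference of two $u_r$ with good indices, so $\mathbb E\|\Delta Y\|^2\le80\sigma_t^2$. Nonnegativity gives $\mathbb E\|\Delta Y\|\le2\sum_iY_i\le5\omega$. Therefore
$$\mathbb E\,\Delta H\le40\min\{\sigma_t^2/\omega,\ \omega\}.\tag{8}$$

Suppose the episodes of $J$ and of a deeper window $J'$ both run at answer $t$. Both windows contain $t$, so $J'$ lies in one piece of $J$. Moreover, the episode of $J'$ started while that of $J$ was running. Hence $\omega_{J'}\le\omega_J/8$.

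It follows that the bounds (8), summed over all episodes running at $t$, total at most $120\sigma_t$. With (7), this gives $D/8000\le120\sum_t\pi_t\sigma_t$, which proves (6). ∎

### C.3 Proof of Theorem 4.1

Lemmas 4.1 and 4.2 give a $(2q,T,2T+1,\delta)$-adversary with $\delta^2\ge c(1+\log T/\log q)/T$. Take $T=\lfloor c'\sqrt{\kappa(1+\log\kappa/\log q)}\rfloor$ for a small absolute constant $c'$. For large $\kappa$ we have $\log T\ge\frac14\log\kappa$, so $(\kappa-1)\delta^2\ge8(2T+1)$. Apply Lemma 2.2. ∎

## D Proof of results in Section 5

### D.1 Proof of Theorem 5.1

Write $a_m=(\gamma/2)^{51m}$. We use induction on $m$, with two additional requirements.

- Every gradient has norm at most $1$ and is a nonnegative combination of opened directions.
- Play can continue after round $T$ with all properties except the lower bound $\delta$.

The second requirement follows from the others, by answering later queries with the function $h_{-T}$ of (2). For $m=0$, answer each query with the plane $\langle e,\cdot\rangle$, where $e$ is a newly opened direction.

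Now let $m\ge1$, and put $\xi=\gamma/32$, $\Lambda=512/\gamma$ and $a=a_{m-1}/(128\Lambda)$.

**Step 1: phases.** A phase has parameters $R\ge1/\xi$ and $v\le0$. Its *base* consists of the answers kept when it starts. We maintain the following invariant:
$$\text{base levels are at least }v,\qquad\text{convex combinations of base gradients have squared norm at least }aR^{-\gamma}.\tag{9}$$
Initially the base is empty, $R=1/\xi$ and $v=0$.

Let $J=\lceil\log_2R\rceil$ and $d_j=2^j/R$ for $0\le j\le J$. For each $j$, start a new copy of the adversary with parameters $m-1$ and $T=2^j$. Each query $x$ is passed to copy $j$ as $x/\sqrt{d_j}$.

Let $\tilde h_j$ be the interpolant (2) of the current answers of copy $j$, with constant $-2^j$. Let $\tilde W_j(y)=\max_g\{\langle g,y\rangle-\frac12\|g\|^2\}$, where $g$ ranges over nonnegative combinations of that copy's directions with $\|g\|\le1$. Set
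$$h_j(x)=\tfrac{d_j}8\tilde h_j(x/\sqrt{d_j}),\qquad W_j(x)=\tfrac{d_j}8\tilde W_j(x/\sqrt{d_j}).$$
Both functions are convex and $\frac18$-smooth, with gradient norms at most $\sqrt{d_j}/8$. They satisfy $W_j\ge0$ and $-d_j2^j/8\le h_j\le W_j$. The value and gradient of $W_j$ at a past query never change.

Reading terms with indices outside $[0,J]$ as zero, define
$$Q_j=v-3\cdot2^j+\frac{h_j-h_{j-1}}{d_j}+\frac12\sum_{i\ge j-1}\frac{W_i}{d_i}+\sum_{i\ge j+1}\frac{W_i}{d_i}.$$
At every point, $Q_j\ge v-\frac{25}82^j$. For $j<J$,
$$Q_j-Q_{j+1}=3\cdot2^j+\frac{3h_j}{2d_j}+\frac{W_{j-1}-h_{j-1}}{d_j}+\frac{W_{j+1}-h_{j+1}}{d_{j+1}}>2.\tag{10}$$

Let $\ell_i$ and $g_i$ be the base planes and gradients, and write $p=\sum_i\lambda_ig_i$. The answer at $x$ has value
$$F(x)=\max_{\lambda,u}\ \sum_i\lambda_i\ell_i(x)-\tfrac12\|p\|^2+\sum_jd_j\big(u_jQ_j(x)-u_j^2\big).\tag{11}$$
The constraints are $\lambda\ge0$, $u\in[0,1]^{J+1}$ and $\sum_i\lambda_i+\theta=1$, where $\theta=\sum_jd_ju_j$. The gradient of the answer is
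$$g=p+\sum_jd_ju_j\nabla Q_j=p+\sum_j\big(w_j\nabla h_j+\omega_j\nabla W_j\big),$$
where
$$w_j=u_j-u_{j+1},\qquad d_j\omega_j=\tfrac12\sum_{i\le j+1}d_iu_i+\sum_{i\le j-1}d_iu_i.$$
The vector $p$ and the terms for different $j$ lie in mutually orthogonal subspaces.

A feasible pair is optimal in (11) exactly when there is a multiplier $\nu$ such that:

- $\ell_i(x-p)\le\nu$, with equality if $\lambda_i>0$;
- $Q_j-2u_j\ge\nu$ if $u_j>0$;
- $Q_j-2u_j\le\nu$ if $u_j<1$.

Since $\sum_jd_j>1$, there is a least $k$ with $u_k<1$. We call it the *pivot*. By (10), $u_j=0$ for $j>k$. So $w$ is nonnegative and supported on $\{k-1,k\}$.

The answer *uses* the copies $k-2,\dots,k+1$. Base answers use no copy, and we assign them $u=0$ and pivot $0$. Each copy keeps the queries of those kept answers that use it.

The phase ends after $\tau$ rounds if $\tau\ge\xi R$, or if the player keeps $m$ answers that all use one copy. In particular, no copy is ever asked to keep more than $m-1$ answers.

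**Step 2: interpolation.** We first check that the present problem (11) reproduces every kept answer.

At a base point all $W_j$ vanish, so $Q_0<v$. The choice $\lambda_i=1$, $u=0$ is then optimal, with $\nu$ equal to the level of that answer.

At any other kept answer, with pivot $k$, the copies it uses are unchanged at its point. Hence $Q_{k-1},Q_k,Q_{k+1}$ are unchanged there, and (10) supplies the remaining optimality conditions. Its value and gradient are therefore unchanged.

Now take two points $x,x'$, and let $\Delta$ denote differences between their maximizers. The objective of (11) is a concave quadratic, so
$$F(x')-F(x)-\langle g,x'-x\rangle\ge\tfrac12\|\Delta p\|^2+\sum_jd_j(\Delta u_j)^2+\sum_jD_j.\tag{12}$$
Here $D_j$ is the Bregman divergence of $\psi_j=w_jh_j+\omega_jW_j$ between $x'$ and $x$, with the weights of $x$. Since $w_j\le1$ and $\omega_j\le3$, the function $\psi_j$ is $\frac12$-smooth. Thus $D_j\ge\|\alpha_j\|^2$, where $\alpha_j=\nabla\psi_j(x')-\nabla\psi_j(x)$.

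The $j$th component of $g'-g$ is $\alpha_j+\beta_j$, where
$$\|\beta_j\|\le\tfrac{\sqrt{d_j}}8\big(|\Delta w_j|+|\Delta\omega_j|\big)\le\tfrac3{16}\sum_{i\le j+1}2^{(i-j)/2}\sqrt{d_i}\,|\Delta u_i|.$$
The convolution kernel sums to less than $1$, so Young's inequality gives $\sum_j\|\beta_j\|^2\le\sum_jd_j(\Delta u_j)^2$. The right-hand side of (12) is therefore at least $\frac12\|g'-g\|^2$, as required.

**Step 3: gradients, intercepts and levels.** We have $w_j+\omega_j\le4\min\{1,\theta/d_j\}$. Hence
$$\|g-p\|^2\le\tfrac14\sum_j\min\{d_j,\theta^2/d_j\}\le\theta,\qquad\|g\|^2\le(1-\theta)^2+\theta\le1.$$
Tangent planes of $h_j$ and $W_j$ are nonpositive at the origin. The intercept is therefore at most $\frac12\|g-p\|^2-3\theta\le0$.

The optimality conditions give $F(x)\ge\nu\ge Q_k-2$. So the level is at least
$$v-6\cdot2^k\ge v-12R.\tag{13}$$

**Step 4: convex combinations.** In round $\tau$ of the phase, take a convex combination $\bar g$ of current gradients. Let $\bar w$ and $\bar\theta$ be the corresponding averages. Then $\sum_j\bar w_j\le1$ and $\bar\theta\le2\sum_j\bar w_jd_j$.

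The base component of $\bar g$ has squared norm at least $(1-\bar\theta)^2aR^{-\gamma}$. If $2^j\ge\tau$, the guarantee of copy $j$ still holds. The terms $\nabla W_j$ cannot cancel its gradients, since all coefficients are nonnegative. So component $j$ has squared norm at least
$$\bar w_j^2\,\tfrac{d_j}{64}\,a_{m-1}2^{-j\gamma}\ge\Lambda\bar w_j^2d_j\,aR^{-\gamma}.$$
Consequently,
$$\varrho:=\frac{\|\bar g\|^2}{aR^{-\gamma}}\ge1-4\sum_j\bar w_jd_j+\Lambda\sum_{2^j\ge\tau}\bar w_j^2d_j.\tag{14}$$
Minimize each term with $2^j\ge\tau$ over $\bar w_j$. Since $\sum_jd_j<4$ and $\tau\le2\xi R$, we get
$$\varrho\ge1-4\tau/R-16/\Lambda\ge1-\gamma/2\ge2^{-\gamma}.\tag{15}$$

**Step 5: the next phase.** Suppose the phase ends after $\tau$ rounds. Let $k$ be the largest pivot among the kept answers, or $0$ if there are none. Set $v'=v-6\cdot2^k$, which bounds their levels by (13). We choose $R'$ to restore (9).

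*Case 1: $2^k<16\tau/\xi$.* This includes every phase that ends with $\tau\ge\xi R$. Set $R'=R+128\tau/(\xi\gamma)$, so that $t:=R'/R-1\ge8d_k/\gamma$.

If $t\le1$, then $(1+t)^{-\gamma}\le1-\gamma t/2\le1-4d_k\le\varrho$ by (14). If $t>1$, then $(1+t)^{-\gamma}\le\varrho$ by (15).

*Case 2: $2^k\ge16\tau/\xi$.* All kept answers use one copy, so their pivots lie in $[k-3,k]$. Thus $\bar w$ is a probability vector on $[k-4,k]$, and $2^{k-4}\ge\tau$. By (14),
$$\varrho\ge1-4d_k+\Lambda d_k/80\ge1+d_k.$$
Set $R'=R/(1+d_k)$. Since $d_k<2$, we have $R-R'\ge2^k/3$ and $R'\ge2^k/6\ge1/\xi$.

**Step 6: conclusion.** Put $C_0=2^{17}/\gamma^2$. The quantity $18R-v$ starts below $C_0$. It increases by at most $C_0\tau$ in Case 1 and does not increase in Case 2. It is therefore at most $C_0T$ during the first $T$ rounds.

By (13) and (15), the levels are at least $-C_0T$, and convex combinations of current gradients have squared norm at least $aT^{-\gamma}/(2C_0)$. Rescale the game by $F\mapsto F(\sqrt{C_0}\,\cdot)/C_0$. The levels become at least $-T$, and
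$$\delta^2\ge\frac{a}{2C_0^2}T^{-\gamma}=2^{-51}\gamma^5a_{m-1}T^{-\gamma}\ge a_mT^{-\gamma}.$$
This completes the induction.

Finally, take $T=\lfloor(a_{2q}\kappa/16)^{1/(1+\gamma)}\rfloor$, and apply Lemma 2.2 if $T\ge1$. This gives
$$N_q\ge\max\{T,1\}\ge\tfrac1{32}a_{2q}\kappa^{1-\gamma}\ge(\gamma/2)^{107q}\kappa^{1-\gamma}.\qquad∎$$

### D.2 Proof of Theorem 5.2

Let $A\ge C$ and $B=2A^2(2A)^{20A^2}$. We prove the following by induction on $d$.

*Claim.* Let $\phi\in\mathcal C_\sigma$ with $\sigma\le L/B^d$. From a given answer, a strategy keeping at most $3d+2$ answers halves $\|\nabla\phi\|$ within $\Gamma_d/\sigma$ rounds, where $\Gamma_d=2LA^{-d/2}$.

For $d=0$, a gradient step with stepsize $1/(L+\sigma)$ multiplies the gradient norm by at most $L/(L+\sigma)$. So $\lceil L/\sigma\rceil$ steps suffice.

For $d\ge1$, rescale so that $\sigma=1$ and the initial gradient has norm $1$. Keep the initial answer throughout. Then no later value is more than $\frac12$ below the initial value. Put
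$$\epsilon=\tfrac1{20A},\qquad t(\delta)=A^{-1}(2\delta)^{-20A^2},\qquad t_0=t(A)/A=2/B,\qquad\Gamma=\Gamma_{d-1}.$$
For $\tau\in[t_0,1]$, the induction hypothesis halves the gradient of $\phi+\frac1{2\tau}\|\cdot-y\|^2$ within $\Gamma\tau$ rounds. We call the norm of this gradient the *residual* of the problem $(\tau,y)$.

**The strategy.** Stop as soon as the present point $a$ has $\delta:=\|\nabla\phi(a)\|\le\frac12$. Otherwise write $g=\nabla\phi(a)$ and act as follows, starting each proximal problem from $a$.

- If $\delta>A$, solve $(t_0,a)$ to residual $\frac14$ and move to the result.
- If $\delta\le A$, let $t=t(\delta)$ and solve $(t/A,\,a-tg)$ to residual $\epsilon\delta$, obtaining $b$.
  - *Success:* if $\phi(b)\le\phi(a)-t\delta^2/2$, move to $b$.
  - *Failure:* otherwise solve $(t,a)$ to residual $\epsilon\delta$, and move to the result $p$.

This level keeps only the initial answer, $a$ and $b$. By convexity, any solution $p$ of $(\tau,a)$ with residual at most $r$ satisfies
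$$\phi(p)\le\phi(a)-\tau\|\nabla\phi(p)\|\big(\|\nabla\phi(p)\|-r\big).\tag{16}$$
Hence $\phi$ does not increase, except possibly on the last move.

**A failure reduces the gradient.** Suppose that $\|\nabla\phi(p)\|>(1-\epsilon)\delta$ after a failure. Put $w=(a-p)/t$, so that $\|w\|\ge(1-2\epsilon)\delta$. Monotonicity of $\nabla\phi$ gives $\langle g,w\rangle\ge\|w\|^2-\epsilon\delta\|w\|$. It follows that $\|w\|\le(1+\epsilon)\delta$ and $\|g-w\|^2\le6\epsilon\delta^2$.

Compare $b$ with $p$ in the problem $(t/A,\,a-tg)$, which is $(A/t)$-strongly convex. With (16),
$$\phi(b)\le\phi(p)+\tfrac{At}2\|g-w\|^2+\tfrac{t\epsilon^2\delta^2}{2A}\le\phi(a)-t\delta^2(1-4\epsilon-3A\epsilon).$$
This would have been a success. So a failure gives $\|\nabla\phi(p)\|\le(1-\epsilon)\delta$, and the next value of $t$, if there is one, is at least $At$.

**Counting rounds.** Each success decreases $\phi$ by at least $t/8$, so the values of $t$ at successes sum to at most $4$. Each success costs $O(\Gamma t\log A/A)$ rounds.

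A failure costs $O(\Gamma t\log A)$ rounds. The value of $t$ grows by a factor of at least $A$ after each failure and never exceeds $1/A$. Hence the values of $t$ at failures sum to $O(1/A)$.

A step with $\delta>A$ costs $O(\Gamma t_0\log\delta)$ rounds, and it arises in one of two ways.

- It follows a success from a point $a'$ with gradient norm $\delta'\le A$. Strong convexity gives $\frac At\|b-a'\|\le(1+A+\epsilon)\delta'$, so $\delta\le(2A+2)A$. Since $t_0\le t/A$, the cost is of the same order as the bound for that success.
- It follows another step of the same kind. By (16), that step decreased $\phi$ by at least $t_0\delta^2/2$. These steps therefore cost $O(\Gamma/A)$ in total.

Altogether the strategy uses $O(\Gamma\log A/A)\le\Gamma/\sqrt A$ rounds, which proves the claim.

To finish, put $X=\log\kappa/q$, $A=X^{1/4}$ and $d=\lfloor q/7\rfloor$. For large $X$ we have $\log B\le X$, so $B^d\le\kappa$. Halving the gradient $O(\log\kappa)$ times halves the optimality gap. Lemma 2.1 with $m=3d+3$ now gives, for $q\ge C$,
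$$N_q(\kappa)\le C\kappa A^{-d/2}\log\kappa=C\kappa\,qX^{1-d/8}\le\kappa X^{-cq}.\qquad∎$$
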